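# Provable Clustering of Non-Spherical Gaussian Mixtures from Few Environments via Shared-Covariance Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a mixture of $k$ Gaussians in $\mathbb R^d$ with an unknown shared covariance $\Sigma$ is a basic problem in learning theory. The best known algorithms take quasi-polynomial time, and Diakonikolas et al. (2025) prove a matching statistical query lower bound even for equal weights. Data often come from several environments that mix the same components in different proportions. However, methods based on the means of these environments need a number of environments that is linear in $\min(d,k)$. In this paper, we show that polylogarithmically many environments suffice when the proportions fluctuate randomly, even by an inverse-polynomial amount. Our algorithm, **S**hared-**C**ovariance **R**ecovery (SCR), runs in polynomial time and returns $U$ with $\Sigma\preceq U\preceq(1+\varepsilon)\Sigma$. It makes no assumption on the separation, range or general position of the means, or on the condition number of $\Sigma$. As a consequence, if the weights are uniform on the simplex, then $\mathrm{polylog}(dk)$ environments allow clustering in $\mathrm{poly}(d,k)$ time at Mahalanobis separation $\Omega(k^\gamma)$, for every fixed $\gamma>0$.

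## 1 Introduction

A mixture $\sum_i w_i\,\mathcal N(\mu_i,\Sigma)$ can be clustered in principle once its Mahalanobis separation
$$\Delta=\min_{i\ne j}|\Sigma^{-1/2}(\mu_i-\mu_j)|$$
is large. Suppose the weights are at least $1/\mathrm{poly}(k)$. If $\Sigma$ is known up to a constant factor, separation $k^\gamma$ suffices for a polynomial-time algorithm (Hopkins & Li, 2018; Kothari et al., 2018).

An unknown $\Sigma$ changes the picture. The components can be thin "parallel pancakes", stacked along a hidden direction so that their low-order moments are those of one Gaussian. The best algorithms then take quasi-polynomial time (Buhai & Steurer, 2023; Anderson et al., 2024). In the statistical query (SQ) model, even distinguishing such a mixture from a Gaussian has complexity $d^{\Omega(\log k)}$ when all weights are equal (Diakonikolas et al., 2025). That work also raises the broader question of how the complexity depends on assumptions about the weights.

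One natural assumption is that the weights vary across data sources, or *environments*. Hospitals, for example, see the same disease subtypes in different proportions. Lee et al. (2013) exploit this by projecting onto the span of the differences between environment means. With $E$ environments this span has dimension below $E$, so covering the component means takes $\min(d,k)$ environments in general. To our knowledge, it was open whether a sublinear number of environments permits polynomial-time clustering for worst-case means and covariance.

In this work, we answer this question with polylogarithmically many environments. We present two algorithms. SCR-Refine takes an upper bound $U\succeq\Sigma$ and estimates $\Sigma$ up to a small multiple of $U$ (Theorem 1). SCR calls it repeatedly and reaches relative error $\varepsilon$ in every direction (Theorem 2). This reduces clustering to the well-conditioned case (Corollary 3). Only the weights are random, and their fluctuations may be inverse-polynomially small.

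## 2 Related Work

**Gaussian Mixtures from One Dataset.** Moitra & Valiant (2010) learn mixtures in polynomial time for fixed $k$. For growing $k$, parallel pancakes give SQ and cryptographic lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021). When $\Sigma$ is known exactly, Liu & Li (2022) cluster in polynomial time at nearly optimal separation. Ge et al. (2015) handle unknown covariances by perturbing the means and covariances, in dimension $\Omega(k^2)$. We leave both worst-case.

**Multiple Environments.** Mixtures are also studied from groups of samples known to share a component (Vandermeulen & Scott, 2019), and from many groups with Dirichlet weights (Anandkumar et al., 2012). There the number of groups is the sample size, whereas we have very few groups with many samples each. For a two-class model of domain generalization, Wang et al. (2022) show that differences of second moments cancel the shared covariance and need $O(1)$ environments, where differences of means need linearly many. Step II of SCR-Refine uses this device, with second-moment differences taking the place of many first-moment differences.

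**Sketching and Reweighting.** Isolating the diagonal of a quadratic form with random signs is the idea behind the sketch of Alon et al. (1999). Brubaker & Vempala (2008) use Gaussian reweighting for affine-invariant clustering. Our trace-power potential is adapted from fast filtering algorithms in robust statistics (Dong et al., 2019; Diakonikolas et al., 2022).

## 3 Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_S$ for the orthogonal projection onto a subspace $S$. Running times are in the real-arithmetic model, with exact eigen-decompositions and exact sampling from standard distributions.

**Data Model.** The means $\mu_1,\dots,\mu_k\in\mathbb R^d$ and the covariance $\Sigma\succ0$ are arbitrary and unknown. Environment $e\in[E]$ has hidden intensities $\lambda^e_1,\dots,\lambda^e_k\ge0$ with total $t_e>0$, and distribution
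$$P_e=\frac1{t_e}\sum_{i=1}^k\lambda_i^e\,\mathcal N(\mu_i,\Sigma).$$
The learner knows $t_e$, which is the relative size of the environment, and draws unlabeled samples from $P_e$.

**Assumption 1.** The variables $\lambda_i^e$ are independent. The law of $\lambda_i^e$ is unknown and depends only on $i$.

**Assumption 2.** Let $v_i=\operatorname{Var}\lambda_i^e$. For a known $N$ and a constant $\kappa$,
$$\mathbb E\lambda^e_i\le1,\qquad \frac1N\le v_i\le1,\qquad \mathbb E\exp\frac{|\lambda^e_i-\mathbb E\lambda^e_i|}{\kappa\sqrt{v_i}}\le2 .$$

Hidden constants may depend on $\kappa$. For Dirichlet weights, the totals need not be observed.

**Proposition 1 (Dirichlet Weights).** *Suppose the weight vectors of the environments are i.i.d. $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_k)$, with every $\alpha_i\ge1$ and with $\alpha=\sum_i\alpha_i$ known. A learner that sees only samples can simulate the model above with $N=\alpha^2$ and $\kappa=4$.*

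The choice $\alpha_i=1$ gives weights uniform on the simplex. The choice $\alpha_i=\alpha w_i$, with $\alpha$ a large polynomial, gives tiny perturbations of a fixed weight vector $w$.

**Environment Complexity.** We ask how large $E$ must be for a polynomial-time algorithm to exist. Linear independence of the weight vectors is not enough. Given any mixture $P$ with $\sqrt k$ components and separation $\Delta$, one can simulate the $\sqrt k$ environments $P\otimes\mathcal N(e\Delta,1)$. They have $k$ components in all, separation $\Delta$, and orthogonal weight vectors. Yet they are no easier than $P$ alone.

## 4 Shared-Covariance Recovery

In this section, we introduce SCR-Refine and SCR. Both rest on the *contrast* of two environments, which is the signed measure
$$Q=\frac{t_eP_e-t_{e'}P_{e'}}{\sqrt2}=\sum_i\xi_i\sqrt{v_i}\;\mathcal N(\mu_i,\Sigma).$$
The $\xi_i$ are independent, symmetric and sub-exponential, with unit variance. Hence, for any $f$ of polynomial growth,
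$$\mathbb E\iint f(x,\tilde x)\,dQ(x)\,dQ(\tilde x)=\sum_i v_i\,\mathbb E_{x,\tilde x\sim\mathcal N(\mu_i,\Sigma)}f(x,\tilde x).\tag{1}$$
On average, a contrast therefore acts like two independent samples from the *same* component, and such pairs reveal $\Sigma$. The difficulty is to choose $f$ so that an average over very few contrasts converges in operator norm.

### 4.1 SCR-Refine

We work in coordinates where $\Sigma\preceq I$. Given a size parameter $n$ and an accuracy $\delta\in(0,1)$, set
$$\Lambda=\log n,\quad W=(\Lambda/\delta)^{10},\quad \eta=W^{-1/2},\quad p=\lceil\Lambda\rceil,\quad r=3\lceil\Lambda^3\rceil,\quad b=\lceil W^{a}\rceil,$$
where $a$ is a sufficiently large constant.

The algorithm maintains a subspace $S$ and a center $c\in S$. With $\Pi=\Pi_S$ and $\Pi^\perp=I-\Pi$, they define a window and a feature map,
$$h(x)=\exp\Big(-\frac{|\Pi x-c|^2}{2W^2}\Big),\qquad \psi(x)=(W,\ \Pi^\perp x)\in\mathbb R^{1+d}.$$
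For a contrast $Q$ and a window $f$, let
$$m_f=\int f\,\psi\,dQ,\qquad F_f=\int f(x)\,(x-c)\,\psi(x)^\top dQ(x).$$
Integrals are estimated from samples. A contrast is *fresh* if neither of its environments has been used before.

> **Algorithm 1: SCR-Refine**
>
> **I.** Draw an anchor $x_0$ from an environment that is not used below. Set $S=\{0\}$ and $c=0$.
>
> **II.** Repeat at most $r/3$ times, and report failure if the limit is reached:
> 1. Over $b$ fresh contrasts, compute $\hat\omega=\operatorname{avg}|m_h|^2$ and $\hat C=\operatorname{avg}\Pi^\perp F_hF_h^\top\Pi^\perp$.
> 2. If $\|\hat C\|\le W^3\hat\omega$, go to III.
> 3. Let $u_0$ be a top eigenvector of $\hat C$. Set $A=\hat C+2\eta\|\hat C\|I$ and $\Theta=A^p/\operatorname{tr}A^p$. Draw independent $u_1,u_2\sim\mathcal N(0,\Theta)$.
> 4. Extend the orthonormal basis of $S$ so that its span contains $u_0,u_1,u_2$. For each new basis vector $u$, add $\operatorname{round}(u^\top x_0)\,u$ to $c$.
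>
> **III.** For $\lceil\Lambda^2\rceil$ fresh contrasts, take the last $d$ coordinates of $m_h$. Let $S'\subseteq S^\perp$ be the span of these vectors. Set $g(x)=\exp(-|\Pi_{S'}x|^2/(2W^6))$ and $h'=hg$.
>
> **IV.** Over $b$ fresh contrasts, compute
> $$\Gamma=\iint h'(x)h(\tilde x)\,\langle\psi(x),\psi(\tilde x)\rangle\,(x-c)(x-\tilde x)^\top dQ(x)\,dQ(\tilde x).$$
> Return the symmetric part $\hat\Sigma$ of $\operatorname{avg}\Gamma\big/\operatorname{avg}\langle m_{h'},m_h\rangle$.

Here $\operatorname{round}(z)=q\lfloor z/q+\tau\rfloor$, with step $q=W/\sqrt r$ and a fresh uniform $\tau\in[0,1]$. We now explain the four steps.

**I. Choose an Anchor.** The window must keep at least one component alive. We only look at coarsely rounded projections of $x_0$. These almost always agree with the rounded projections of its component mean, so the window stays near that mean.

**II. Localize.** The noise in (1) is large along directions in which the means are widely spread. The matrix $\hat C$ detects these directions. There may be up to $k$ of them, but we show that windowing along $O(\Lambda^3)$ directions controls them all.

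**III. Truncate.** A few components may still correlate strongly with the random vector $m_h$. A second, much wider window suppresses them.

**IV. Estimate the Covariance.** By (1), the mean of $\Gamma$ involves only same-component pairs, and it is nearly proportional to $\Sigma$. Steps II and III keep its fluctuations within a polylogarithmic factor of the normalizer.

**Geometric Interpretation.** Suppose the means are spread evenly over $d$ dimensions. With a constant feature map, a contrast provides one random combination of the means, and about $d$ contrasts are needed to see every direction. With $\psi$, it provides the $d+1$ columns of $F_h$, which behave like that many different combinations.

**Theorem 1 (SCR-Refine).** *Suppose Assumptions 1 and 2 hold and $\Sigma\preceq I$. Suppose $n$ exceeds a sufficiently large constant and is at least each of $d$, $k$, $N$, $W$ and $\max_i|\mu_i|$. Then Algorithm 1 uses $(\log n/\delta)^{O(1)}$ environments and $n^{O(1)}$ samples and time. With probability at least $1-\delta$, it returns $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\delta$.*

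### 4.2 SCR

Let $M$ be the maximum of $d$, $k$, $N$, $1/\varepsilon$ and a large constant. Set $n=M^{12}$, $\zeta=M^{-12}$ and $\delta=\varepsilon/\log^3M$.

> **Algorithm 2: SCR**
>
> Pool $2\lceil\log^2M\rceil$ environments, in proportion to $t_e$, into a reference mixture. Set $\Omega=\mathbb R^d$. Repeat the following steps, ignoring all samples outside $\Omega$.
>
> **I.** Compute the empirical mean $\bar x$ and covariance $\hat T$ of the reference mixture. Set $U=U_0=\frac32\hat T$.
>
> **II.** Repeat $\lceil\log_2(1/\zeta)\rceil$ times: run SCR-Refine in the coordinates $U^{-1/2}(x-\bar x)$, with an anchor from the reference mixture, and update $U\leftarrow U^{1/2}\hat\Sigma U^{1/2}+\delta U+\zeta U_0$.
>
> **III.** If $U\succeq(12\zeta/\varepsilon)U_0$, return $U$.
>
> **IV.** Otherwise, find $u$ with $u^\top U_0u=1$ and $u^\top Uu<12\zeta/\varepsilon$. Project $M^3$ reference samples onto $u$ and cut at the midpoint of the largest gap. Intersect $\Omega$ with the side that has fewer samples.

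Step II shrinks the upper bound geometrically towards $\Sigma$. If the test in step III fails, some direction is almost free of noise. Step IV uses it to discard whole components, which leaves $\Sigma$ unchanged.

**Polylogarithmic Environment Complexity.** Only $O(\log^2M)$ calls to SCR-Refine are needed, however far apart the means are. This gives our main result. All proofs are in Appendix A.

**Theorem 2 (SCR).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. For all $\mu_1,\dots,\mu_k$ and all $\Sigma\succ0$, Algorithm 2 uses*
$$E=\big(\log(2dkN)/\varepsilon\big)^{O(1)}$$
*environments and $\mathrm{poly}(d,k,N,1/\varepsilon)$ samples and time. With probability at least $0.9$, it returns $U$ with*
$$\Sigma\preceq U\preceq(1+\varepsilon)\Sigma .$$

**Corollary 3 (Clustering).** *For every $\gamma>0$ there is a constant $K_\gamma$ with the following property. Suppose Assumptions 1 and 2 hold, the weights of $P_1$ are at least a known $w$, and $\Delta\ge K_\gamma w^{-\gamma}$. Then $\mathrm{polylog}(dkN)$ environments and $(dN/w)^{O_\gamma(1)}$ time suffice to find, with probability at least $0.85$, a classifier whose error on every component is at most $k\exp(-\Delta^2/50)$, up to relabeling.*

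*In particular, for weights uniform on the simplex, separation $\Omega_\gamma(k^\gamma)$ suffices, with $\mathrm{polylog}(dk)$ environments, $\mathrm{poly}(d,k)$ time and success probability at least $0.8$.*

## 5 Conclusion

We have shown that small random changes in the mixing weights, observed in polylogarithmically many environments, make the shared covariance of any Gaussian mixture learnable in polynomial time. This removes the quasi-polynomial barrier for clustering at every polynomial separation. The result is theoretical: the exponents are large, and we report no experiments. We do not know whether a constant number of environments suffices, or whether the separation can be lowered to $\mathrm{polylog}(k)$ with as few environments as here.

## A Proof

### A.1 Proof of Proposition 1

The learner draws $t_e\sim\mathrm{Gamma}(\alpha)/\alpha$ independently of everything else. A Dirichlet vector times an independent $\mathrm{Gamma}(\alpha)$ variable has independent $\mathrm{Gamma}(\alpha_i)$ coordinates. Thus the products of $t_e$ with the weights are independent, with means $\alpha_i/\alpha\le1$ and variances $\alpha_i/\alpha^2\in[\alpha^{-2},1]$.

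Let $Y$ be a standardized $\mathrm{Gamma}(\alpha_i)$ variable. For $|s|\le1/2$,
$$\log\mathbb E\exp(sY)=-\alpha_i\log(1-s/\sqrt{\alpha_i})-s\sqrt{\alpha_i}\le s^2 .$$
Hence $\mathbb E\exp(|Y|/4)\le(2\exp(1/4))^{1/2}<2$. ∎

### A.2 Proof of Theorem 1

**Conventions.** "With high probability" (w.h.p.) means with failure probability $\exp(-\Omega(\Lambda^2))$. Such bounds survive a union bound over $n^{O(1)}$ events. We write $X\lesssim Y$ if $X\le W^{O(1)}Y$, with an exponent that does not depend on $a$.

Every statistic is a polynomial of degree at most two in windowed moments of order at most three. For $\Gamma$, this follows from
$$\Gamma=\int h'(x)\langle\psi(x),m_h\rangle(x-c)(x-c)^\top dQ(x)-F_{h'}F_h^\top .\tag{2}$$
The integrands have variance $n^{O(1)}$, and $t_e\le n^2$ w.h.p. So median-of-means with $n^{O(1)}$ samples computes every statistic to error $n^{-100}$ w.h.p. We call errors below $n^{-50}$ *negligible*. The bounds below have slack at least $n^{-3}$, so we omit negligible terms. The resource bounds in the theorem are now immediate.

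We use four standard facts. All matrices have dimensions at most $2n$.

**(i) Matrix series.** For fixed matrices $H_i$, w.h.p.
$$\Big\|\sum_i\xi_iH_i\Big\|\le\Lambda^3\max\Big(\Big\|\sum_iH_iH_i^\top\Big\|,\Big\|\sum_iH_i^\top H_i\Big\|\Big)^{1/2}.$$
Indeed, $\max_i|\xi_i|\le\Lambda^2$ w.h.p. Given the magnitudes, apply the tail bound for matrix Rademacher series (Tropp, 2012).

**(ii) Averaging.** Suppose $\|X\|\le D$ w.h.p. and $\mathbb E\|X\|^2\le n^{O(1)}$. Then the average of $b$ independent copies of $X$ is w.h.p. within $O(D\Lambda/\sqrt b)$ of $\mathbb EX$, up to a negligible term. This follows by truncating at $D$ and applying the matrix Hoeffding inequality (Tropp, 2012).

**(iii) Decoupling.** Let $\xi'$ be an independent copy of $\xi$. There is an absolute constant $K$ such that, for fixed $H_{ij}$ and all $t>0$,
$$\Pr\Big(\Big\|\sum_{i\ne j}\xi_i\xi_jH_{ij}\Big\|\ge t\Big)\le K\Pr\Big(K\Big\|\sum_{i\ne j}\xi_i\xi'_jH_{ij}\Big\|\ge t\Big)$$
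(de la Peña & Montgomery-Smith, 1995).

**(iv) Anti-concentration.** Any fixed linear combination $Z$ of the $\xi_i$ has $\mathbb EZ^4=O((\mathbb EZ^2)^2)$. By the Paley–Zygmund inequality, $\Pr(Z^2\ge\mathbb EZ^2/2)\ge c_0$ for a constant $c_0>0$.

We first record the effect of a window on a Gaussian.

**Lemma 1.** *Let $0\prec\Sigma_0\preceq I$, $\dim S\le r$, $c\in S$, and $f(x)=\exp(-|\Pi_Sx-c|^2/(2R^2))$. Put $z=\Pi_S\mu-c$. Then $f\cdot\mathcal N(\mu,\Sigma_0)=f_\mu\,\mathcal N(\tilde\mu,\tilde\Sigma)$, where $\tilde\Sigma\preceq\Sigma_0$ does not depend on $\mu$, and*
$$\|\tilde\Sigma-\Sigma_0\|\le\frac1{R^2},\qquad|\tilde\mu-\mu|\le\frac{|z|}{R^2},\qquad \exp\Big(\frac{-r}{2R^2}\Big)f(\mu)\le f_\mu\le\exp\Big(\frac{-|z|^2}{2(R^2+1)}\Big).$$

*Proof.* Let $\Sigma_S$ be the compression of $\Sigma_0$ to $S$. Completing the square gives
$$\tilde\Sigma=(\Sigma_0^{-1}+\Pi_S/R^2)^{-1},\qquad\tilde\mu=\mu-\tilde\Sigma z/R^2,$$
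$$f_\mu=\det(I+\Sigma_S/R^2)^{-1/2}\exp\big(-\tfrac12z^\top(R^2I+\Sigma_S)^{-1}z\big).$$
Now use $0\preceq\Sigma_S\preceq I$ and $\Sigma_0-\tilde\Sigma=\Sigma_0\Pi_S\tilde\Sigma/R^2$. ∎

#### Step I: the anchor

Condition on the component of $x_0$, and call it component 1. Define the *ideal run* by replacing $x_0$ with $\mu_1$ and keeping all other randomness. This run is independent of $x_0-\mu_1$.

For each of its basis vectors $u$, the roundings of $u^\top x_0$ and $u^\top\mu_1$ differ with probability at most $\mathbb E|u^\top(x_0-\mu_1)|/q\le\sqrt r/W$. So the real and ideal runs coincide except with probability $r^{3/2}/W\le\delta/2$.

From now on we analyze the ideal run, in which $|\Pi\mu_1-c|\le W$ always holds.

#### Step II: localization

For a state $(S,c)$, define
$$s_i=v_i\,h(\mu_i)^2,\qquad y_i=\Pi^\perp\mu_i,\qquad\rho_i=W^2+|y_i|^2,$$
$$\omega=\sum_is_i\rho_i,\qquad C=\sum_is_i\rho_i\,y_iy_i^\top .$$
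Both $s_i$ and $\rho_i$ are non-increasing from round to round. Component 1 ensures that $\omega\ge v_1W^2/3\ge1/n$.

By Lemma 1, $h\cdot\mathcal N(\mu_i,\Sigma)=h_i\,\mathcal N(\tilde\mu_i,\tilde\Sigma)$. Put
$$\tilde s_i=v_ih_i^2,\qquad x_i=\tilde\mu_i-c,\qquad\tilde y_i=\Pi^\perp\tilde\mu_i,\qquad\psi_i=\psi(\tilde\mu_i).$$
With $Z=[\,0\ \ \tilde\Sigma\Pi^\perp]$, which has norm at most 1, we have
$$m_h=\sum_i\xi_i\sqrt{\tilde s_i}\,\psi_i,\qquad F_h=\sum_i\xi_i\sqrt{\tilde s_i}\,(x_i\psi_i^\top+Z).\tag{3}$$

Call $i$ *near* if $|\Pi\mu_i-c|\le\Lambda W$. Any other component has $h_i\le\exp(-\Lambda^2/4)$ and $s_i\le\exp(-\Lambda^2)$, so it contributes negligibly to $\omega$, to $C$ and to every statistic. We drop these components from all sums, except in the proof of Lemma 3. For near $i$, Lemma 1 gives
$$\tilde s_i=(1\pm O(1/W))\,s_i,\qquad|\tilde\mu_i-\mu_i|\le\Lambda/W.\tag{4}$$

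Let $a_i$ be any vectors within distance $O(\Lambda W)$ of $y_i$, or of $(0,y_i)$. The vectors $x_i$ and $\psi_i$ are examples. Then
$$|a_i|^2=O(\Lambda^2\rho_i),\qquad\Big\|\sum_is_i\rho_i\,a_ia_i^\top\Big\|=O(\|C\|+\Lambda^2W^2\omega).\tag{5}$$
Applying fact (i) to (3) and using (5), we obtain w.h.p.
$$|m_h|^2\lesssim\omega,\qquad\|F_h\|^2\lesssim\|C\|+\omega.\tag{6}$$

**Lemma 2.** *In each round, w.h.p., $|\hat\omega-\omega|\le\eta\omega/2$ and $\|\hat C-C\|\le\eta(\|C\|+\omega)/2$.*

*Proof.* By (3) and (4), $\mathbb E|m_h|^2=\sum_i\tilde s_i|\psi_i|^2=(1\pm O(\Lambda/W))\,\omega$.

For a unit vector $u\in S^\perp$, we have $\mathbb E|F_h^\top u|^2=\sum_i\tilde s_i\,|(u^\top\tilde y_i)\psi_i+Z^\top u|^2$. Since $\|Z\|\le1\le\sqrt{\rho_i}/W$, (4) gives
$$|(u^\top\tilde y_i)\psi_i+Z^\top u|=\sqrt{\rho_i}\,\Big(|u^\top y_i|\pm O(\Lambda/W)\,(1+|u^\top y_i|)\Big).$$
Squaring and summing shows that $\|\mathbb E\hat C-C\|=O(\Lambda/W)(\|C\|+\omega)$.

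Since $\Lambda/W=o(\eta)$, both biases are small enough. Fact (ii) and (6) control the deviations from the means once $a$ is large. ∎

**Lemma 3.** *W.h.p., step II stops within $r/3$ rounds, in a state with $\|C\|\le2W^3\omega$.*

*Proof.* The bound on the final state follows from Lemma 2 and the stopping rule. To bound the number of rounds, we use the potential $\Phi=\operatorname{tr}C^{p+1}$.

Consider a round in which the estimates of Lemma 2 hold and the loop does not stop. Let $L=\|C\|$. Then $L\ge W^3\omega/2$, and therefore
$$\|\hat C-C\|\le\eta L,\qquad C\preceq A\preceq C+4\eta LI.$$
Mark the next state with $+$, and let $G=\sum_is_i^+\rho_i\,y_iy_i^\top\preceq C$. The matrix $C^+$ is dominated by the compression of $G$ to $(S^+)^\perp$. Hence
$$\Phi^+\le\operatorname{tr}G^{p+1}\le\Phi.$$
We show that $\Phi^+\le\frac78\Phi$ with probability at least $0.8$.

*Case 1: $\Phi\le4L^{p+1}$.* We have $u_0^\top Cu_0\ge(1-2\eta)L$ and $(S^+)^\perp\subseteq u_0^\perp$. Deleting the off-diagonal blocks of $C$ with respect to $\mathbb Ru_0\oplus u_0^\perp$ does not increase a Schatten norm. Since $p\eta=o(1)$,
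$$\Phi^+\le\Phi-(u_0^\top Cu_0)^{p+1}\le\Phi-\tfrac12L^{p+1}\le\tfrac78\Phi .$$

*Case 2: $\Phi>4L^{p+1}$.* Let $\bar y$ be the mean of the $y_i$ under the weights $s_i^+\rho_i$, and let
$$V=\sum_is_i^+\rho_i\,(y_i-\bar y)(y_i-\bar y)^\top .$$
Then $G-V$ is positive semidefinite of rank at most one. By interlacing,
$$\Phi^+\le L^{p+1}+\operatorname{tr}V^{p+1}\le\Phi/4+\operatorname{tr}V^{p+1}.\tag{7}$$

Also $V\preceq A$. So if $u$ is a unit eigenvector of $V$ with eigenvalue $\nu$, Jensen's inequality gives $u^\top A^pu\ge(u^\top Au)^p\ge\nu^p$. Put $z_i=y_i-y_1$. The mean minimizes the weighted squared distance, so
$$\operatorname{tr}V^{p+1}\le\operatorname{tr}(VA^p)\le\operatorname{tr}A^p\cdot\sum_is_i^+\rho_i\,z_i^\top\Theta z_i .\tag{8}$$

We bound the two factors on the right. Match the ordered eigenvalues of $A$ and $C$.

- An eigenvalue $\nu\ge L/4$ of $C$ contributes at most $(1+16\eta)^p\nu^p\le8\nu^{p+1}/L$ to $\operatorname{tr}A^p$.
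- The other eigenvalues together contribute at most $d(L/3)^p\le L^p\le\Phi/L$.

Thus $\operatorname{tr}A^p\le9\Phi/L$.

For the second factor, note that the new coordinates of $c$ are within total distance $W$ of those of $\mu_1$. Using $|x-y|^2\ge|x|^2/2-|y|^2$, we get
$$s_i^+\le3s_i\exp\big(-|\Pi^+z_i|^2/(2W^2)\big).$$
Since $\operatorname{tr}\Theta=1$, the event $\mathcal E=\{|u_1|^2\le20,\ |u_2|^2\le20\}$ has probability at least $0.9$. On $\mathcal E$ we have $|\Pi^+z_i|^2\ge\big((u_1^\top z_i)^2+(u_2^\top z_i)^2\big)/40$. Evaluating the two Gaussian integrals gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,s_i^+\big]\le3s_i\Big(1+\frac{z_i^\top\Theta z_i}{40W^2}\Big)^{-1}.$$
Consequently $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_is_i^+\rho_i\,z_i^\top\Theta z_i\big]\le120W^2\omega$. By Markov's inequality, the sum is at most $1200W^2\omega$ with probability at least $0.8$.

In that event, (8) and $L\ge W^3\omega/2$ give $\operatorname{tr}V^{p+1}=O(\Phi/W)$. Then (7) gives $\Phi^+\le\Phi/2$.

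Finally, $\Phi$ starts below $n^{O(p)}$ and never increases. A round that does not stop has $\Phi\ge\omega^{p+1}\ge n^{-(p+1)}$. So only $O(\Lambda^2)$ decreases by a factor $7/8$ can occur. By Azuma's inequality, the loop stops within $\lceil\Lambda^3\rceil$ rounds w.h.p. ∎

Fix the final state. The second bounds in (5) and (6) are now both $\lesssim\omega$.

#### Step III: truncation

Apply Lemma 1 again, with the subspace $S'$, center $0$ and $R=W^3$. This gives $g\cdot\mathcal N(\tilde\mu_i,\tilde\Sigma)=g_i\,\mathcal N(\mu_i',\Sigma')$ with $g_i\le1$. Put
$$x_i'=\mu_i'-c,\qquad y_i'=\Pi^\perp\mu_i',\qquad\psi_i'=\psi(\mu_i'),\qquad\beta_i=\mu_i'-\tilde\mu_i.$$
Call a near component *retained* if $|\Pi_{S'}\tilde\mu_i|\le\Lambda W^3$. The other near components have $g_i\le\exp(-\Lambda^2/4)$, so we drop them from sums that contain the factor $g_i$. For retained $i$,
$$|\beta_i|\le\Lambda/W^3,\qquad\|\Sigma'-\tilde\Sigma\|\le W^{-6},\qquad\|\Sigma'-\Sigma\|\le2W^{-2}.\tag{9}$$
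In particular, (5) also applies to $x_i'$ and $\psi_i'$.

**Lemma 4.** *W.h.p., every retained $i$ satisfies $\sum_{j}\tilde s_j\langle\psi_i',\psi_j\rangle^2\lesssim\omega$.*

*Proof.* Let $B=\sum_j\tilde s_j\tilde y_j\tilde y_j^\top$, so that $\operatorname{tr}B=O(\omega)$. Since $\langle\psi'_i,\psi_j\rangle=W^2+(\tilde y_i+\beta_i)^\top\tilde y_j$, it suffices to prove $\tilde y_i^\top B\tilde y_i\lesssim\omega$.

The last $d$ coordinates of $m_h$ form the vector $\bar m=\sum_j\xi_j\sqrt{\tilde s_j}\,\tilde y_j$, whose covariance is $B$. Fix a near $i$. By fact (iv) and Markov's inequality, with probability at least $c_0/2$ we have both
$$(\bar m^\top\tilde y_i)^2\ge\tfrac12\tilde y_i^\top B\tilde y_i\qquad\text{and}\qquad|\bar m|^2\le\tfrac2{c_0}\operatorname{tr}B .$$
So, w.h.p., for every near $i$ some contrast of step III has both properties. Its vector $\bar m$ lies in $S'$, up to a negligible error. For retained $i$, it follows that
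$$\tilde y_i^\top B\tilde y_i\le2|\bar m|^2\,|\Pi_{S'}\tilde y_i|^2=O(\Lambda^2W^6\omega).$$
This proves the lemma. ∎

#### Step IV: the estimate

Fix $S'$ as in Lemma 4.

**The normalizer.** Let $\omega'=\mathbb E\langle m_{h'},m_h\rangle=\sum_i\tilde s_ig_i\langle\psi_i',\psi_i\rangle$. By (4) and (9), $\omega'=(1\pm o(1))\sum_is_i\rho_ig_i$.

The inequality $1-\exp(-t)\le t$ gives $1-g_i\le(|\Pi_{S'}\tilde y_i|^2+\dim S')/(2W^6)$. Since $\|C\|\le2W^3\omega$,
$$\sum_is_i\rho_i(1-g_i)=O(\Lambda^2\omega/W^3).$$
Therefore $\omega/2\le\omega'\le2\omega$.

**The mean of $\Gamma$.** Apply (1) and expand the Gaussian moments. This gives
$$\mathbb E\Gamma=\omega'\Sigma'+\sum_i\tilde s_ig_i\Big[\langle\psi_i',\psi_i\rangle\,x_i'\beta_i^\top+\Sigma'\tilde y_i\beta_i^\top+x_i'(\Sigma'\tilde y_i-\tilde\Sigma y_i')^\top-\Sigma'\Pi^\perp\tilde\Sigma\Big].$$
By (9), $|\Sigma'\tilde y_i-\tilde\Sigma y_i'|\le|\tilde y_i|/W^6+\Lambda/W^3$. Together with (5) and $\rho_i\ge W^2$, this shows that each of the last three terms in the bracket has norm $O(\rho_i/W)$.

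For the first term, take any unit vector $u$. By Cauchy–Schwarz, (5) and (9),
$$\sum_is_i\rho_i\,|u^\top x_i'|\,|\beta_i|\le\frac{\Lambda}{W^3}\Big(\omega\sum_is_i\rho_i(u^\top x_i')^2\Big)^{1/2}=O(\Lambda W^{-3/2}\omega).$$
Hence
$$\|\mathbb E\Gamma-\omega'\Sigma\|=O(\omega/W).\tag{10}$$

**The fluctuation of $\Gamma$.** Put $\sigma_i=g_i\sqrt{\tilde s_i}\le\sqrt{\tilde s_i}$ and $\ell=\sum_i\xi_i\sigma_ix_i'$. Evaluating (2) gives
$$\Gamma=X+\langle m_{h'},m_h\rangle\Sigma'+\Sigma'\bar m\ell^\top+\ell\bar m^\top\Sigma'-F_{h'}F_h^\top,$$
where
$$X=\sum_{i,j}\xi_i\xi_j\,\sigma_i\sqrt{\tilde s_j}\,\langle\psi_i',\psi_j\rangle\,x_i'x_i'^\top .$$
Exactly as in (6), each of $|m_h|$, $|m_{h'}|$, $|\ell|$, $\|F_h\|$ and $\|F_{h'}\|$ is $\lesssim\sqrt\omega$ w.h.p. It remains to bound $X$.

The terms of $X$ with $i=j$ sum to a matrix of norm $\lesssim\omega$ w.h.p., by (5) and $\max_i|\xi_i|\le\Lambda^2$.

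For the terms with $i\ne j$, fact (iii) lets us consider instead
$$\sum_i\xi_i\,\sigma_i\theta_i\,x_i'x_i'^\top,\qquad\text{where }\ \theta_i=\sum_{j\ne i}\xi_j'\sqrt{\tilde s_j}\,\langle\psi_i',\psi_j\rangle .$$
By Lemma 4 and fact (i), w.h.p. $\theta_i^2\lesssim\omega$ for every retained $i$. Condition on such a $\xi'$. Then (5) gives
$$\Big\|\sum_i\sigma_i^2\theta_i^2\,|x_i'|^2\,x_i'x_i'^\top\Big\|\lesssim\omega^2,$$
so fact (i) shows that the decoupled sum has norm $\lesssim\omega$ w.h.p. Thus $\|\Gamma\|\lesssim\omega$ w.h.p.

**Conclusion.** Take $a$ large enough. Fact (ii) and (10) give, w.h.p.,
$$\|\operatorname{avg}\Gamma-\omega'\Sigma\|=O(\omega/W),\qquad|\operatorname{avg}\langle m_{h'},m_h\rangle-\omega'|=O(\omega/W).$$
Since $\omega'\ge\omega/2$ and $\|\Sigma\|\le1$, we obtain $\|\hat\Sigma-\Sigma\|=O(1/W)\le\delta$. Including the failure probability $\delta/2$ from step I, the total failure probability is at most $\delta$. ∎

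### A.3 Proof of Theorem 2

All failure probabilities below are measured as $M\to\infty$.

**The reference mixture.** By fact (iv), two environments satisfy $|\lambda_i^e-\lambda_i^{e'}|\ge\sqrt{v_i}\ge M^{-1/2}$ with probability at least $c_0$. Intensities are non-negative. So, with probability $1-o(1)$, every component has pooled intensity at least $M^{-1/2}$.

By Markov's inequality, the pooled total is at most $M^{3/2}$ with probability $1-o(1)$. Every reference weight is then at least $M^{-2}$.

**The invariant.** Call one pass through steps I–IV a *phase*. We maintain a non-empty set $J\subseteq[k]$ such that $\Omega$ has mass at least $1-\exp(-M)$ under each component in $J$, and at most $\exp(-M)$ under every other component.

The algorithm draws $M^{O(1)}$ samples. So, with probability $1-o(1)$, it ignores exactly the samples from components outside $J$. Counting ignored samples as zero, it then estimates integrals against $\sum_{i\in J}\lambda_i^e\,\mathcal N(\mu_i,\Sigma)$. Fresh environments are independent of $J$, so Theorem 1 applies to this sub-mixture.

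**Steps I and II.** Let $T\succeq\Sigma$ be the covariance of the reference mixture restricted to $J$. Its weights are at least $M^{-2}$. Hence, after whitening by $T$, every mean is within distance $M$ of the overall mean.

Thus $M^{O(1)}$ samples ensure, with probability $1-1/M$, that $T\preceq U_0\preceq2T$ and that $|T^{-1/2}(\mu_i-\bar x)|\le M+1$ for all $i\in J$.

Suppose $U\succeq\Sigma$ and $U\succeq\zeta U_0$, as holds initially. In the coordinates $U^{-1/2}(x-\bar x)$, the covariance is at most $I$ and the means have norm at most $(M+1)M^6\le n$. Also $W\le n$. By Theorem 1, with probability at least $1-\delta$ the updated matrix $U^+$ satisfies
$$\Sigma+\zeta U_0\preceq U^+\preceq\Sigma+2\delta U+\zeta U_0 .$$
The two lower bounds are therefore preserved. Iterating the upper bound, at the end of step II we have
$$\Sigma\preceq U\preceq(1+4\delta)\Sigma+3\zeta U_0 .\tag{11}$$

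**Step III.** If the test passes, then $3\zeta U_0\preceq(\varepsilon/4)U$. Since $\delta\le\varepsilon/16$, (11) gives
$$U\preceq\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\Sigma\preceq(1+\varepsilon)\Sigma .$$

**Step IV.** If the test fails, then $u^\top\Sigma u<12\zeta/\varepsilon\le M^{-10}$, while $u^\top Tu\ge1/2$. So the projected means $u^\top\mu_i$, for $i\in J$, have variance at least $1/4$. They therefore span an interval of length at least 1, and two consecutive ones are at least $1/k$ apart.

With probability $1-\exp(-\Omega(M))$, the $M^3$ samples include every component of $J$, and each projects to within $M^{-4}$ of its projected mean. The midpoint of the largest gap is then at distance at least $1/(2k)-2M^{-4}\ge1/(4M)$ from every projected mean. Both sides of the cut contain a component.

This distance is at least $M^4/4$ standard deviations. So the cut misplaces at most $\exp(-M^2)$ of any component of $J$, and the invariant is preserved. By uniform convergence of the empirical distribution function, the side we keep has at most $2/3$ of the reference mass of $J$, except with probability $\exp(-\Omega(M))$.

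**Counting.** The reference mass of $J$ never falls below $M^{-2}$. Hence there are $O(\log M)$ phases and $O(\log^2M)$ calls to SCR-Refine. We abort if this budget is exceeded. The total failure probability is $O(\delta\log^2M)+o(1)\le0.1$. The resource bounds follow from Theorem 1. ∎

### A.4 Proof of Corollary 3

We use the following result of Kothari et al. (2018); see also Hopkins & Li (2018).

> For every $\gamma>0$ there is a constant $K'_\gamma$ with the following property. Consider a mixture of $k$ Gaussians in $\mathbb R^d$ with covariances at most $I$, weights at least $w$, and means at pairwise Euclidean distance at least $\Delta_0\ge K'_\gamma w^{-\gamma}$. In time $(d/w)^{O_\gamma(1)}$, one can estimate every mean to within $\Delta_0/10$, with probability at least $0.99$.

Run SCR with $\varepsilon=1/2$ and transform the data by $U^{-1/2}$. The covariance becomes at most $I$, and the Euclidean separation is at least $\Delta_0=\Delta/\sqrt2$. With $K_\gamma=\sqrt2K'_\gamma$, the quoted result applies to $P_1$.

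Assign each point to the nearest estimated mean. A point from component $i$ is assigned to $j\ne i$ only if its noise is at least $0.3\Delta_0$ along the line joining the two estimates. This has probability at most $\exp(-0.045\Delta_0^2)\le\exp(-\Delta^2/50)$. A union bound over $j$ proves the first claim.

For weights uniform on the simplex, Proposition 1 gives $N=k^2$. Each weight is below $t$ with probability at most $kt$. So all weights of $P_1$ are at least $1/(100k^2)$ with probability at least $0.99$. The second claim now follows from the first, applied with $\gamma/2$. ∎
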